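\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\textsf{Query-Cluster}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[Clustering with Side Information: A Short Proof]{Query Complexity of
Clustering with Side Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set of $n$ elements is split into $k$ hidden clusters, and an oracle tells us
whether two chosen elements lie in the same one. We also see a similarity matrix
whose entries follow an unknown distribution $f_+$ inside clusters and an unknown
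distribution $f_-$ across them. Mazumdar and Saha showed that
$O(\min\{nk,\,k^2\log n/\cH^2(f_+\|f_-)\})$ queries recover the clusters, where
$\cH$ is the Hellinger distance, and that this is optimal up to the logarithm.

We give short, self-contained proofs of both bounds. The algorithm is a single
deterministic scan with one test, and it is analyzed by one union bound and the
triangle inequality. It needs no assumption on cluster sizes, and it lowers the
additive term of the Las Vegas bound from $n\log n$ to $n$. The lower bound is a
second use of the triangle inequality, against a reference partition with one
extra cluster.
\end{abstract}

\maketitle

\section{Introduction}

Clustering becomes easier when an expert can be consulted. In the most basic model
of such help, we may ask an oracle whether two elements are in the same cluster,
and we want the exact clustering after as few questions as possible. With $n$
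elements and $k$ clusters, the \emph{naive algorithm} compares each element with
one member of every cluster found so far, and asks at most $nk$ queries. If
nothing else is known, this order cannot be improved \cite{DKMR}.

Mazumdar and Saha \cite{MS17} showed that a noisy similarity matrix makes the
dependence on $n$ logarithmic, even when the noise distributions are unknown. Most
of their proof deals with one question: how can an algorithm that does not know
the quality of the matrix tell when to start trusting it? We show that one
comparison answers this question.

\head{A Motivating Application: Entity Resolution.}
Here the elements are database records, and a cluster consists of the records that
describe one real object. A program scores all pairs cheaply but unreliably, while
crowd workers answer reliably at a price \cite{WKFF}. The error profile of the
program is rarely known, which is why the algorithm should be parameter free.

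\head{Connection to community detection models.}
If the similarities are Bernoulli variables, the matrix is a sample of the
stochastic block model. Parameter-free algorithms for that model include those of
Abbe and Sandon \cite{AS} and of Channarond, Daudin and Robin \cite{CDR}. The
latter separates classes at large gaps between degrees, and our test also looks
for a gap. In our setting the clusters may have any sizes, and the small ones are
found by querying.

\head{Other related works.}
The closest work is \cite{MS17}, and we know of no later proof of its theorems.
Its precursor \cite{MS16} has a Monte Carlo algorithm for known distributions, and
a Las Vegas bound with additive term $n$ in terms of the difference of the means.
Related models include noisy oracles \cite{DMT}, few rounds of queries \cite{BMS}
and neighborhood queries \cite{BMOT}.

Several of our ingredients are borrowed. From \cite{MS16,MS17} we take the plan of
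growing a cluster by queries and finishing it from the matrix, the comparison of
empirical distributions in Hellinger distance, and the hard instance with $k-1$
small clusters. Stopping when an observed quantity exceeds a multiple of its
confidence radius is standard in adaptive sampling \cite{DGW,MSA}.
Lemma~\ref{lem:types} is the method of types \cite[Ch.~11]{CT}, and turning a
Monte Carlo algorithm into a Las Vegas one by verification is folklore. Comparing
all hypotheses with one null hypothesis is the method of the bandit lower bound of
\cite{ACFS}, whose relevance is noted in \cite{MS16}. Counting queries one element
at a time is also standard; see, e.g., \cite{GKBT}.

\head{Contributions.}
We study the problem posed in \cite{MS17}.

\begin{problem}[\cc]
The set $V=[n]$, $n\ge2$, has a fixed hidden partition into nonempty clusters
$V_1,\dots,V_k$. A query $\{u,v\}$ reveals whether $u$ and $v$ share a cluster.
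We are given a matrix $W$ with one independent entry $w_{u,v}=w_{v,u}$ for each
pair $u\ne v$. This entry has law $f_+$ if $u$ and $v$ share a cluster, and law
$f_-$ otherwise. Recover the partition using few adaptive queries.
\end{problem}

The Hellinger distance is defined by
\[
\cH^2(f\|g)=\frac12\sum_i\Big(\sqrt{f(i)}-\sqrt{g(i)}\Big)^2
=1-\sum_i\sqrt{f(i)g(i)},
\]
with integrals in place of sums for densities. By the first expression, $\cH$ is a
metric. By the second, $1-\cH^2$ is multiplicative over product distributions, so
$\cH^2$ is subadditive. Throughout, $h=\cH(f_+\|f_-)\in[0,1]$ and $1/0=\infty$.

\head{Upper Bound (Algorithms).}
The main result is Theorem~1 of \cite{MS17}, in a slightly stronger form.

\begin{theorem}\label{thm:ub}
Let $k$, $f_+$ and $f_-$ be unknown, and let the entries of $W$ take values in a
fixed set of $q$ points. There are deterministic algorithms for \cc, using
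$O(qn^2)$ arithmetic operations, with the following guarantees.
\begin{enumerate}
\item[(a)] (Monte Carlo) For $k\ge2$, with probability at least $1-n^{-2}$, the
first algorithm recovers all clusters and asks
$O(\min\{nk,\,qk^2\log n/h^2\})$ queries.
\item[(b)] (Las Vegas) For $k\ge1$, the second algorithm always recovers all
clusters. With probability at least $1-n^{-2}$, it asks
$O(n+\min\{nk,\,qk^2\log n/h^2\})$ queries.
\end{enumerate}
\end{theorem}

The Monte Carlo algorithm of \cite{MS17} has three phases. It repeatedly estimates
$f_+$, $f_-$ and $h$, and it keeps a waiting list of borderline elements. The
analysis bounds the errors of these estimates and the length of the list, assuming
that a constant fraction of $V$ lies outside the largest cluster. The Las Vegas
bound there comes from a separate algorithm with its own concentration lemma and
case analysis.

Two observations replace all of this. First, if the elements are scanned in a
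fixed order, the partial clusters are initial segments of the true ones, so one
union bound covers them all. Second, one element that looks very different from a
known member of a cluster certifies that \emph{every} non-member can be told apart
from the members. We therefore need only one element outside the cluster, that is,
$k\ge2$.

\head{Lower Bound.}
We also prove the companion result, Theorem~2 of \cite{MS17}. The distributions
may now be discrete or continuous.

\begin{theorem}\label{thm:lb}
Let $h^2\le\frac1{18}$ and $3\le k<n$. Suppose that a randomized algorithm, which
may know $k$, $f_+$ and $f_-$, is correct with probability at least $\frac56$ on
every clustering with $k$ clusters. Then on some such clustering its expected
number of queries is $\Omega(\min\{nk,\,k^2/h^2\})$. For $k>250$ this holds even
with $\frac16$ in place of $\frac56$. If the algorithm is correct with probability
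$1$, its worst-case number of queries is $\Omega(n+\min\{nk,\,k^2/h^2\})$.
\end{theorem}

All implied constants are absolute. The statements in \cite{MS17} leave the range
of $k$ implicit, and the lower bound there is proved for large $k$. For the values
of $k$ that we exclude, the respective bounds are false.

\head{Organization.}
Section~\ref{sec:lb} proves the lower bound. Section~\ref{sec:alg}, which can be
read independently, proves Theorem~\ref{thm:ub}. Appendix~\ref{sec:edge} gives
counterexamples for the excluded cases and is not used in the proofs.

\section{Lower Bound (Proof of Theorem \ref{thm:lb})}\label{sec:lb}

The theorem follows from a lemma about finding out which two blocks of a known
partition have been merged.

\begin{lemma}\label{lem:merge}
Let $\Pi_0$ be a partition of $V$ into $k+1$ blocks. Let $\Pi_1,\dots,\Pi_r$ be
distinct clusterings, each obtained by merging two blocks of $\Pi_0$. Let $E_j$ be
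the set of pairs that are together in $\Pi_j$ but not in $\Pi_0$, and suppose that
$\frac1r\sum_j|E_j|\le a$. Run any algorithm on a uniformly random one of
$\Pi_1,\dots,\Pi_r$, and let $T$ count its queries in $E=\bigcup_jE_j$. Then for
every integer $s\ge1$,
\begin{equation}\label{eq:merge}
\Pr(\text{the output is correct and }T<s)
\le\Big(\sqrt{s/r}+h\sqrt{2a}\Big)^2 .
\end{equation}
\end{lemma}

The idea is to answer all queries according to $\Pi_0$. The run then depends on
$W$ alone, and adaptivity plays no further role.

\begin{proof}[Proof of Lemma \ref{lem:merge}]
By averaging over its coins, we may assume that the algorithm is deterministic.

\head{Step 1: The reference run.}
Given $W$, run the algorithm with answers taken from $\Pi_0$, and abort it just
before its $s$th query in $E$. (This run need not produce an output.) Let $A_j$ be
the set of matrices $W$ for which the run queries a pair of $E_j$ or outputs
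$\Pi_j$. The sets $E_j$ are disjoint, so each $W$ lies in at most $(s-1)+1=s$ of
the sets $A_j$.

Suppose that, given $W$ and the oracle of $\Pi_j$, the algorithm is correct and
$T<s$. The two oracles differ only on $E_j$. Hence the reference run follows this
run up to and including its first query in $E_j$, or to the end if there is no
such query. In both cases $W\in A_j$.

\head{Step 2: The triangle inequality.}
Let $P_j$ denote the law of $W$ under $\Pi_j$, and also its density. By Step~1,
the left side of \eqref{eq:merge} is at most $\frac1r\sum_jP_j(A_j)$, and
$\sum_jP_0(A_j)\le s$. The product laws $P_j$ and $P_0$ differ only in the
coordinates $E_j$, so $\int(\sqrt{P_j}-\sqrt{P_0})^2\le2|E_j|h^2$. The triangle
inequality in $L^2$, on the set of pairs $(j,W)$ with $W\in A_j$, gives
\[
\Big(\sum_{j=1}^rP_j(A_j)\Big)^{1/2}
\le\Big(\sum_{j=1}^rP_0(A_j)\Big)^{1/2}
+\Big(\sum_{j=1}^r\int_{A_j}\big(\sqrt{P_j}-\sqrt{P_0}\big)^2\Big)^{1/2}
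\le\sqrt s+h\sqrt{2ar}.
\]
Square and divide by $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We use the lemma in two situations, with $r\ge k-1$ in both:
\[
\text{(i) } r\ge3 \text{ and } h\sqrt{2a}\le\tfrac13;
\qquad
\text{(ii) } r\ge2 \text{ and } h\sqrt{2a}\le\tfrac1{10}.
\]
Take $s=\lceil r/500\rceil$, so that $s/r\le\max\{1/r,1/250\}$. In either
situation the right side of \eqref{eq:merge} is at most $0.83$, and it is at most
$0.16$ if $k>250$. The assumed success probability then forces
$\Pr(T\ge s)\ge\frac1{300}$. Hence $\mathbb{E}T=\Omega(r)$.

Let $b=\lfloor\min\{n/k,\,1/(200h^2)\}\rfloor$. We must show that
$\Omega((b+1)k^2)$ queries are needed in expectation.

\emph{Case 1: $b\le1$.} Let $\Pi_0$ consist of $k$ singletons and one block with
all other elements, and merge any two of those $k$ singletons. This is situation
(i), with $r=\binom k2$ and $a=1$. It gives $\Omega(k^2)$ queries.

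\emph{Case 2: $b\ge2$.} Place one fixed element in each of $V_1,\dots,V_{k-1}$.
Assign $(b-1)(k-1)$ further elements, called \emph{free}, independently and
uniformly to these $k-1$ clusters. The remaining $n-b(k-1)>0$ elements form $V_k$.
Fix a free element $x$, condition on the positions of the others, and let $\Pi_0$
have $\{x\}$ as a separate block. The true clustering merges $\{x\}$ with a
uniformly random one of $k-1$ blocks, whose average size is less than $b$. This is
situation (ii), with $r=k-1$ and $a=b$. So $x$ occurs in $\Omega(k)$ queries in
expectation. Summing over $x$ counts each query at most twice, and gives
$\Omega(bk^2)$ queries.

Finally, let the algorithm be correct with probability $1$. Since $h<1$, with
positive probability every entry of $W$ falls where both densities $f_+$ and $f_-$
are positive. On this event the laws of $W$ under the finitely many clusterings
have the same null sets. So, almost surely on this event, the matrix and the coins
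are such that the algorithm is correct against the oracle of every clustering with
$k$ clusters. It must then query every element of every non-singleton cluster,
because moving an unqueried one to another cluster changes no answer. This takes
at least $(n-k)/2$ queries. The bound already proved is $\Omega(k^2)$, so the two
together give the last claim.
\end{proof}

\section{Algorithms}\label{sec:alg}

For a nonempty set $\cC\subseteq V$ and $v\notin\cC$, let $p_{v,\cC}$ be the
empirical distribution of the $|\cC|$ entries $w_{v,x}$, $x\in\cC$. Put
\[
\eps_m=\sqrt{\frac{(q+4)\ln n}{2m}}.
\]
We add one test to the naive algorithm. When the oracle places $u$ with a partial
cluster $\cC$, the distribution $p_{u,\cC}$ shows what a member looks like. If
some other element looks very different, we complete $\cC$ with all the elements
that look like $u$.

\subsection{Monte Carlo Algorithm}

The algorithm keeps a list of clusters, each \emph{open} or \emph{closed}. The
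list is initially empty. For $u=1,\dots,n$, round $u$ is skipped if $u$ is already
assigned to a cluster. Otherwise it has two steps.

\head{Query.}
Query $u$ with one member of each open cluster. If all answers are negative, open
the new cluster $\{u\}$ and end the round. Otherwise, let $\cC$ be the open
cluster that gave a positive answer.

\head{Test.}
Let $\eps=\eps_{|\cC|}$. For every $v\in V\setminus\cC$, assigned or not, compute
\[
d(v)=\cH(p_{u,\cC}\,\|\,p_{v,\cC}).
\]
If $\max_vd(v)>6\eps$, the test \emph{passes}: add to $\cC$ every unassigned $v$
with $d(v)\le2\eps$, including $u$, and close $\cC$. Otherwise add only $u$ to
$\cC$.

\medskip
After round $n$, output all clusters, open and closed.

\subsection{Analysis}

We need one concentration bound.

\begin{lemma}\label{lem:types}
Let $\hat p$ be the empirical distribution of $m$ independent samples from a
distribution $f$ on $q$ points, where $1\le m<n$. Then
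$\Pr(\cH(\hat p\|f)>\eps_m)\le n^{-4}$.
\end{lemma}

\begin{proof}
Fix a possible value $p$ of $\hat p$, and compare sampling from $f$ with sampling
from $p$. The AM--GM inequality with weights $p(i)$ gives
\[
{\Pr}_f(\hat p=p)
={\Pr}_p(\hat p=p)\prod_{i:\,p(i)>0}\bigg(\sqrt{\frac{f(i)}{p(i)}}\bigg)^{2mp(i)}
\le\Big(\sum_i\sqrt{p(i)f(i)}\Big)^{2m}
\le e^{-2m\cH^2(p\|f)}.
\]
This is at most $n^{-q-4}$ if $\cH(p\|f)>\eps_m$, and there are at most
$(m+1)^q\le n^q$ values $p$.
\end{proof}

For $u\in V_i$, let $\cC_u=\{x\in V_i:x<u\}$. Call $W$ \emph{good} if, for all
$i$, all $u\in V_i$ with $\cC_u\ne\emptyset$, and all $v\notin\cC_u$, the
distribution $p_{v,\cC_u}$ is within Hellinger distance $\eps_{|\cC_u|}$ of $f_+$
when $v\in V_i$, and of $f_-$ when $v\notin V_i$. The sets $\cC_u$ do not depend
on $W$. So Lemma~\ref{lem:types} applies to each of the at most $n^2$ pairs
$(u,v)$, and
\[
\Pr(W\text{ is good})\ge1-n^{-2}.
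\]
The rest of the argument is deterministic.

\begin{lemma}\label{lem:gap}
Let $W$ be good, and let the test be run with $u\in V_i$ and $\cC=\cC_u$.
\begin{enumerate}
\item[(a)] If the test passes, then
$\{v\notin\cC:d(v)\le2\eps\}=V_i\setminus\cC$.
\item[(b)] If $k\ge2$ and $h>8\eps$, then the test passes.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p_{u,\cC}$ is within $\eps$ of $f_+$, the triangle inequality gives
\[
d(v)\le2\eps\quad\text{for }v\in V_i\setminus\cC,
\qquad
|d(v)-h|\le2\eps\quad\text{for }v\notin V_i.
\]
(a) If $d(z)>6\eps$ for some $z$, then $z\notin V_i$, and so $h>4\eps$. Hence
$d(v)>2\eps$ for every $v\notin V_i$.

\noindent
(b) Since $k\ge2$, there is some $z\notin V_i$, and $d(z)\ge h-2\eps>6\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}(a)]
Let $W$ be good. We claim that before round $u$, each true cluster $V_i$ is in one
of two states:
\begin{itemize}
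\item $V_i$ is a closed cluster; or
\item the assigned elements of $V_i$ are exactly those smaller than $u$, and they
form an open cluster if there are any.
\end{itemize}
This is clear for $u=1$. Suppose that it holds before round $u$, and let
$u\in V_i$. If $V_i$ is closed, the round is skipped. If not, the queries either
open $\{u\}$, when $\cC_u=\emptyset$, or find $\cC=\cC_u$. In the latter case the
test either adds only $u$ or, by Lemma~\ref{lem:gap}(a), closes exactly $V_i$.
This proves the claim, and the case $u=n+1$ shows that the output is correct.

By the claim, each round asks at most $k$ queries, so the total is at most $nk$.
Now let $k\ge2$ and $h>0$, and put $M=\lfloor32(q+4)\ln n/h^2\rfloor+1$. Then
$h>8\eps_M$. By Lemma~\ref{lem:gap}(b), a cluster with more than $M$ elements is
closed no later than in the round of its $(M+1)$st element. So at most $k(M+1)$
rounds ask queries, and the total is at most $k^2(M+1)=O(qk^2\log n/h^2)$.

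To bound the running time, store the $q$ counts that define $p_{v,\cC}$ for each
open $\cC$ and each $v\notin\cC$. Updating the counts and running the test take
$O(qn)$ operations per round.\footnote{Exact square roots and logarithms are not
needed. One may round $\eps_m$ up and compute $d(v)$ to within $\eps$, replacing
the constants $2,6,8$ by $3,9,12$.}
\end{proof}

\subsection{A Las Vegas Algorithm}

A proposed clustering is cheap to verify, so no second strategy is needed.

\begin{proof}[Proof of Theorem \ref{thm:ub}(b)]
Run the Monte Carlo algorithm, and choose a representative of each output cluster.
Query every other element with its representative, and query all pairs of
representatives. If all answers agree with the output, then it is the true
clustering, and we return it. Otherwise we run the naive algorithm. The result is
always correct, and the extra time is $O(n^2)$.

If $W$ is good, the first output is correct and costs at most $nk$ queries; that
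part of the proof above did not use $k\ge2$. Verification then adds
$n-k+\binom k2$ queries. This gives the bound for $k=1$, and together with
part~(a) it gives the bound for $k\ge2$.
\end{proof}

\head{Discussion.}
Neither algorithm ever asks more than $O(n^2)$ queries, so both query bounds also
hold in expectation. The test uses only a metric and a known confidence radius.
It therefore applies to any family of distributions that has an estimator
satisfying an analogue of Lemma~\ref{lem:types}. We have not addressed the factor
$\log n$ between the two theorems, which was left open in \cite{MS17}.

\appendix

\section{Boundary Cases}\label{sec:edge}

We show that the qualifications in the two theorems are necessary.

\head{Theorem \ref{thm:ub}(a) needs $k\ge2$.}
Consider a parameter-free algorithm with error probability at most $\frac14$ on
every instance. Run it on the single cluster $V$, with
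$f_+=\mathrm{Bernoulli}(\frac12)$. Here $f_-$ is never sampled, so we may take $h$
to be a positive constant, and the bound would be $O(\log n)$. Suppose that, with
probability at least $\frac12$, the algorithm outputs $\{V\}$ after at most $t$
queries. By averaging, there is an element $x$ such that, with probability at
least $\frac12(1-2t/n)$, it does so without querying $x$. On the clustering
$\{\{x\},V\setminus\{x\}\}$ with $f_-=f_+$, these runs have the same probability
and are wrong. Hence $t\ge n/4$. If $f_-\ne f_+$ is required, let $f_-$ tend to
$f_+$.

\head{Theorem \ref{thm:lb} needs $3\le k<n$.}
For $k=1$ or $k=n$ there is only one clustering. For $k=2$, fix
$0<\delta\le\frac1{10}$, and let $f_+=\mathrm{Bernoulli}(\delta)$ and
$f_-=\mathrm{Bernoulli}(0)$. Then $h^2=1-\sqrt{1-\delta}<\frac1{18}$. View $W$ as
a graph. It has no edges between clusters, and a cluster of size $m$ is
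disconnected with probability at most
$\sum_{1\le j\le m/2}\binom mj(1-\delta)^{j(m-j)}$, which is exponentially small
in $m$. One of the two clusters has at least $n/2$ elements. So a largest
component and its complement form the true clustering with probability tending to
$1$ as $n\to\infty$, and no query is needed.

\head{The term $\Omega(n)$ in Theorem \ref{thm:lb} need not hold in expectation.}
Take the same distributions and any $k$. By the estimate above, each cluster has
$O_\delta(1)$ components in expectation. Run the naive algorithm on one element of
each component. This is always correct, and it asks $O_\delta(k^2)$ queries in
expectation, however large $n$ is.

\end{document}
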